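\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dg}{\bar{\nabla}H}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Global Stabilization of Discretized Analytic Port-Hamiltonian Systems with $2n+1$ Generic Substeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damping injection is known to stabilize a passive discretization of a port-Hamiltonian system under an observability hypothesis on the discrete system. In this paper we replace this hypothesis by its continuous counterpart. We consider lossless real analytic systems with $n$ states and a radially unbounded Hamiltonian. They are discretized by analytic discrete gradient methods, by energy-preserving Gauss collocation with any number of stages, or by analytic splittings with nonnegative coefficients. Each step is divided into $N\ge 2n+1$ substeps in fixed proportions. For almost all proportions, every damped numerical solution approaches the set of zero-output solutions of the continuous system. In particular, the origin is globally asymptotically stable if the Hamiltonian is positive definite and the continuous system is zero-state observable. The step size is arbitrary for splitting methods, and is subject to an energy dependent solvability bound for the implicit methods. For $n\ge2$ the number $2n+1$ cannot be lowered in this class of methods. Analyticity cannot be weakened to smoothness.
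\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{ort-Hamiltonian} models describe a physical system through the energy it stores and the power it exchanges with its surroundings \cite{vds14}. They come with a natural controller: feeding the output back with a negative sign removes energy. If the energy is positive definite and radially unbounded, this drives every solution to the origin exactly when no other motion has identically zero output \cite{byrnes91}\cite{khalil02}. The latter property is called \emph{zero-state observability}.

Geometric numerical integration offers several ways to retain the energy balance in discrete time. Among them are discrete gradients \cite{gonzalez96}\cite{mclachlan99}, collocation and Galerkin methods \cite{cohen11}\cite{giesselmann25}, and splitting \cite{monch26}. Celledoni and H{\o}iseth \cite[Thm.~III.3]{celledoni17} proved that a method with a discrete energy balance is globally stabilized by damping, provided that the \emph{discrete} system is zero-state observable. For splitting methods they require observability of one of the split subsystems \cite[Thm.~III.5]{celledoni17}. The recent discrete invariance theorem of Ehrhardt and Hoang \cite[Thm.~6.7]{ehrhardt26} likewise assumes detectability of the discrete system. Such a hypothesis concerns all orbits of an implicitly defined map, and it is not automatic. We will see a polynomial system whose output vanishes only at the origin, but for which the averaged vector field method of \cite{celledoni17} has undamped solutions arbitrarily close to the origin, for every constant step size.

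The transfer results known to us either assume more or conclude less than the continuous theorem. For small steps, general one-step methods have an attracting set near the equilibrium, which need not be a point \cite{kloeden86}. Symmetric discrete gradient schemes reproduce the linear stability type of a nondegenerate energy minimum \cite[Thm.~6.8]{ehrhardt26}. Detectability passes to a discretization with small steps when it is certified by linear matrix inequalities for the linearizations \cite{siriya25}. For exact sampling with a small period there are results on observability \cite{ammar04} and on damping injection \cite{mattioni21}, under additional nondegeneracy conditions.

In this paper we need no condition on a linearization. We assume that the system is lossless and real analytic, with $n$ states and a radially unbounded Hamiltonian, and we let the step size vary periodically with period $N\ge2n+1$. Theorem~\ref{th:main} shows that, for almost all proportions between the steps, the damped numerical solutions approach the set of zero-output solutions of the \emph{continuous} system. For a positive definite Hamiltonian, global asymptotic stability of the continuous closed loop is therefore inherited. The proportions may be arbitrarily close to uniform, and one choice serves all damping laws and all step sizes, subject for implicit methods to an energy dependent solvability bound. The result covers the three families of methods in \cite{celledoni17} when their ingredients are analytic, and hence methods of arbitrarily high order for smooth damping. Analyticity and unequal steps, which \cite{celledoni17} does not need, are the price for removing the discrete hypothesis. We show that neither can be dropped, and that $2n+1$ is optimal for the class of methods considered when $n\ge2$.

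The number $2n+1$ is familiar from the work of Aeyels \cite{aeyels81} and Takens \cite{takens81} on generic systems. Closest in spirit is Sontag's theorem that $2r+1$ generic experiments identify $r$ parameters of a given analytic system, as far as they are identifiable \cite{sontag02}. From it we borrow the strategy of stratifying and projecting a set of bad configurations. Its dimension count uses that the experiments are independent of one another. For a numerical method, however, each state depends on all earlier step sizes, and the output may vanish for every size of the next step. We use a different count, based on a growth of dimension as in accessibility theory \cite{krener74}\cite{jakubczyk90}.

Section~\ref{sec:background} recalls the continuous theory and some facts about analytic maps. Section~\ref{sec:discrete} contains the stabilization theorems, their application to specific methods, and the proof of optimality. Three examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The Appendix treats methods of higher order.

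\section{Background Theory}
\label{sec:background}
We consider the input-state-output port-Hamiltonian system
\begin{IEEEeqnarray}{rCl}
\dot x&=&B(x)\nabla H(x)+G(x)u,\label{PHS}\\
y&=&G(x)^T\nabla H(x),\nonumber
\end{IEEEeqnarray}
with $x\in\R^n$, $u,y\in\R^m$ and $B(x)$ skew-symmetric. Except in Section~\ref{sec:smooth}, we assume throughout that $B$, $G$ and $H$ are real analytic on $\R^n$, and that $H$ is \emph{radially unbounded}, i.e.\ $H(x)\to\infty$ as $|x|\to\infty$. We write $f:=B\nabla H$, and regard $y$ as a function of $x$.

\subsection{Passivity and Observability}
Solutions of \eqref{PHS} satisfy $\dot H=y^Tu$. By a \emph{damping} we mean a locally Lipschitz map $\phi:\R^m\to\R^m$ with $\phi(0)=0$ and $y^T\phi(y)>0$ for $y\ne0$. We speak of the \emph{open loop} when $u=0$ and of the \emph{closed loop} when $u=-\phi(y)$.

\begin{definition}
Let $\Z$ be the set of initial states whose open-loop solution has identically zero output. The system is \emph{zero-state observable} if $\Z=\{0\}$.
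\end{definition}

Open-loop solutions exist for all time and are analytic in $t$. Hence, with $\mathcal L_f$ the Lie derivative,
\begin{equation}
\label{eq:Z}
\Z=\{x:\ \mathcal L_f^iy(x)=0\ \text{ for all } i\ge0\},
\end{equation}
and $\Z$ is closed. By the invariance principle every closed-loop solution approaches $\Z$ \cite{khalil02}. Conversely, solutions in $\Z$ are closed-loop solutions of constant energy. For positive definite $H$, zero-state observability is thus necessary and sufficient for global asymptotic stability of the origin in closed loop.

\subsection{Analytic Maps}
Manifolds are real analytic and second countable, and submanifolds are embedded. Besides the rank theorem we use the following standard facts.
\begin{enumerate}
\item An analytic function on a connected manifold that vanishes on a nonempty open set vanishes identically. Consequently, a bound on the rank of an analytic map that holds on such an open set holds everywhere.
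\item Given finitely many analytic maps on a manifold, the points near which they all have constant rank are dense.
\item The zero set of an analytic map from a manifold to a Euclidean space is a countable union of submanifolds, see \cite{bierstone88} and \cite[Sec.~2.1]{sontag02}.
\item If the image of an analytic map between manifolds is not a null set, then the map is a submersion on some nonempty open set (Sard's theorem).
\end{enumerate}

\section{Discrete Observability and Discrete Passivity Based Control}
\label{sec:discrete}

\subsection{Regular Methods}
We describe a method by its open-loop step $\Psi(x,\tau)$, the output $Y(x,\tau)$ produced during that step, and its closed-loop step $\Phi_\tau(x)$. Here $\tau$ is the step size.

\begin{definition}
\label{def:regular}
A method for \eqref{PHS} is \emph{regular} if it has the following properties.
\begin{enumerate}
\item[R1)] $\Psi$ and $Y$ are analytic on an open set $\Omega\subset\R^n\times\R$ such that $\{\tau:(x,\tau)\in\Omega\}$ is an interval containing $0$ for every $x$. On $\Omega$, the matrix $\partial_x\Psi$ is invertible and $H(\Psi(x,\tau))=H(x)$.
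\item[R2)] $\Psi(x,0)=x$ and $\partial_\tau\Psi(x,0)=f(x)$, and $Y(x,0)=0$ implies $y(x)=0$.
\item[R3)] For each damping there is a continuous nonincreasing \emph{step bound} $\bar h:\R\to(0,\infty]$ such that the pairs $(x,\tau)\in\R^n\times(0,\infty)$ with $\tau\le\bar h(H(x))$ lie in $\Omega$. On the set of these pairs $\Phi_\tau(x)$ is defined and jointly continuous, and
\[
H(\Phi_\tau(x))\le H(x),
\]
with equality only if $Y(x,\tau)=0$ and $\Phi_\tau(x)=\Psi(x,\tau)$.
\end{enumerate}
\end{definition}

Property R2 is consistency, and R3 is what a discrete energy balance provides. No observability is involved. The three properties are verified for concrete methods in Sections~\ref{sec:dg} and~\ref{sec:split}.

\subsection{Discrete Zero-State Observability}
Fix a regular method. A \emph{chain} of length $L$ is a tuple $(x_0,\tau_1,\dots,\tau_L)$ for which the states
\[
x_k=\Psi(x_{k-1},\tau_k),\qquad k=1,\dots,L,
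\]
are defined. The chain is \emph{silent} if $Y(x_{k-1},\tau_k)=0$ for all $k$. It is \emph{spurious} if it is silent and $x_L\notin\Z$. We will show that long spurious chains require exceptional step sizes.

\begin{lemma}
\label{lem:growth}
Let $V\subset\R^n$ be a connected submanifold of dimension $d$, and let $I$ be a nonempty open interval. Suppose that $V\times I\subset\Omega$, that $Y=0$ on $V\times I$, and that $\Psi|_{V\times I}$ has rank at most $d$ everywhere. Then every chain that starts in $V$ ends in $\Z$.
\end{lemma}
\begin{proof}
Let $\Omega_j$ be the set of chains of length $j$ starting in $V$, and let $\Psi^j:\Omega_j\to\R^n$ give their end points. The set $\Omega_j$ is open in $V\times\R^j$. It is connected, since by R1 we can move first $\tau_j$, then $\tau_{j-1}$, and so on, to zero without leaving it. By analyticity, $Y=0$ and $\operatorname{rank}\Psi^1\le d$ on all of $\Omega_1$. In particular $y=0$ on $V$, by R2.

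Fix $\bar x\in V$. Since $\Psi^1(\cdot,0)$ is the inclusion of $V$, the rank of $\Psi^1$ equals $d$ near $(\bar x,0)$. By the rank theorem, $\Psi^1$ maps a neighbourhood of $(\bar x,0)$ onto a submanifold $V'$ of dimension $d$. Now $V'$ contains an open neighbourhood of $\bar x$ in $V$, and this neighbourhood is open in $V'$ because the dimensions agree. It follows that
\begin{equation}
\label{eq:invariant}
\Psi(x,\tau)\in V\quad\text{for }(x,\tau)\in V\times\R\text{ near }(\bar x,0).
\end{equation}
Differentiating in $\tau$ gives $f(\bar x)\in T_{\bar x}V$. As $\bar x$ was arbitrary, $f$ is tangent to $V$, so all the functions $\mathcal L_f^iy$ vanish on $V$.

By \eqref{eq:invariant} and induction, $\Psi^j$ maps a neighbourhood of $(\bar x,0,\dots,0)$ into $V$. The analytic function $(\mathcal L_f^iy)\circ\Psi^j$ therefore vanishes on a nonempty open subset of $\Omega_j$, and hence on $\Omega_j$. The claim follows from \eqref{eq:Z}.
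\end{proof}

Next consider a family of chains depending analytically on a point of a manifold $M$. At $p\in M$, let $W_k\subset T_p^*M$ be the span of the differentials of the $n$ components of $x_k$, and put
\[
d_k:=\dim W_k\le n,\qquad \eta_k:=\mathrm d\tau_k\in T_p^*M.
\]
We say that step $k$ is
\begin{itemize}
\item an \emph{ascent} if $\eta_k\notin W_{k-1}$ and $W_k=W_{k-1}+\R\eta_k$,
\item a \emph{descent} if $\eta_k\notin W_k$ and $W_{k-1}=W_k+\R\eta_k$,
\item \emph{level} if $\eta_k\in W_{k-1}=W_k$.
\end{itemize}

\begin{lemma}
\label{lem:count}
Suppose that $M$ is nonempty and that all chains of the family are spurious. Then there is a point $p\in M$ at which every step is an ascent, a descent or level. At this point, for $0\le a<b\le L$,
\begin{equation}
\label{eq:count}
2\dim\operatorname{span}\{\eta_{a+1},\dots,\eta_b\}\le d_a+d_b+b-a-e_{ab},
\end{equation}
where $e_{ab}$ is the number of level steps among $a+1,\dots,b$.
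\end{lemma}
\begin{proof}
Choose $p$ with a neighbourhood $U$ on which all the maps $x_k$ and $(x_{k-1},\tau_k)$ have constant rank. We have
\[
\mathrm dx_k=\partial_x\Psi\,\mathrm dx_{k-1}+\partial_\tau\Psi\,\eta_k,
\]
and $\partial_x\Psi$ is invertible, so
\begin{equation}
\label{eq:same}
W_{k-1}+\R\eta_k=W_k+\R\eta_k.
\end{equation}
If $\eta_k\in W_{k-1}$, this shows that step $k$ is a descent or level.

Suppose that $\eta_k\notin W_{k-1}$, and write $d=d_{k-1}$. Near $p$ the map $x_{k-1}$ takes its values in a submanifold $\tilde V$ of dimension $d$, and $(x_{k-1},\tau_k)$ is a submersion into $\tilde V\times\R$. The image of $U$ under the latter map thus contains a product $V\times I$, where $V$ is a connected open neighbourhood of $x_{k-1}(p)$ in $\tilde V$ and $I$ is an open interval containing $\tau_k(p)$. This product lies in $\Omega$, and $Y$ vanishes on it.

The last $L-k+1$ steps of the chain at $p$ lead from $V$ to a point outside $\Z$. By Lemma~\ref{lem:growth}, $\Psi|_{V\times I}$ must have rank $d+1$ somewhere. Composing with the submersion, we find that $x_k$ has rank $d+1$ at some point of $U$, and hence at $p$. By \eqref{eq:same}, step $k$ is an ascent.

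To prove \eqref{eq:count}, let $A$ and $D$ be the numbers of ascents and descents among the steps $a+1,\dots,b$. Then
\[
A-D=d_b-d_a,\qquad A+D=b-a-e_{ab}.
\]
Each $\eta_k$ lies in $W_{k-1}+W_k$. As $k$ increases, the sum $W_a+\dots+W_k$ grows only at ascents, and then by at most one dimension. The span in \eqref{eq:count} therefore has dimension at most $d_a+A$, which is half the right hand side.
\end{proof}

Let $\Delta_N$ be the open simplex of all $\gamma\in(0,\infty)^N$ with $\sum_j\gamma_j=1$, equipped with its $(N-1)$-dimensional Lebesgue measure. We extend $\gamma$ periodically, $\gamma_{k+N}=\gamma_k$.

\begin{proposition}
\label{prop:obs}
For a regular method the following hold.
\begin{enumerate}
\item If $L\ge2n+1$, the vectors $(\tau_1,\dots,\tau_L)$ that occur in spurious chains form a null set in $\R^L$.
\item If $N\ge2n+1$, the set $\Sigma_N$ of those $\gamma\in\Delta_N$ for which there is a spurious chain
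\[
(x_0,\gamma_1\tau,\dots,\gamma_{3N}\tau),\qquad x_0\in\R^n,\ \tau>0,
\]
is a null set in $\Delta_N$.
\end{enumerate}
\end{proposition}
\begin{proof}
The chains with $x_L\notin\Z$ form an open set, and the spurious ones are the zeros of an analytic map on it. They are thus a countable union of submanifolds. If 1) fails, then $(\tau_1,\dots,\tau_L)$ is a submersion on a nonempty open part $M$ of one of these. The $\eta_k$ are then independent, and \eqref{eq:count} with $a=0$, $b=L$ gives $2L\le2n+L$, a contradiction.

If 2) fails, the same argument in the variables $(x_0,\tau,\gamma)$ gives a nonempty manifold $M$ of spurious chains on which $\gamma:M\to\Delta_N$ is a submersion. Take $p$ from Lemma~\ref{lem:count}. We have $\eta_{k+N}=\eta_k$. Since $\gamma_j=\tau_j/(\tau_1+\dots+\tau_N)$, the covectors $\eta_1,\dots,\eta_N$ span a space of dimension at least $N-1$. After omitting a suitable one, $\eta_i$, the others are independent. By periodicity, $\eta_{a+1},\dots,\eta_{a+N-1}$ are independent both for $a=i$ and for $a=i+N$.

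For these two values of $a$, apply \eqref{eq:count} with $b=a+N-1<3N$. This gives
\[
2n\le N-1\le d_a+d_b-e_{ab}\le2n.
\]
Hence $d_a=n$ and $e_{ab}=0$. Step $a+1$ can then be neither level nor an ascent, so it is a descent. We conclude that
\[
d_{i+1}=d_{i+N+1}=n-1.
\]
Finally apply \eqref{eq:count} with $a=i+1$ and $b=i+N+1$. These steps make up a full period, so
\[
2(N-1)\le2(n-1)+N.
\]
This says that $N\le2n$, a contradiction.
\end{proof}

\subsection{Global Stabilization}
Given a damping, proportions $\gamma\in\Delta_N$ and a nominal step size $h>0$, we define the composed step
\begin{IEEEeqnarray}{rCl}
T(x)&:=&\Phi_{\gamma_N\tau}\circ\dots\circ\Phi_{\gamma_1\tau}(x),\label{eq:T}\\
\tau&:=&\min\bigl\{h,\ \bar h(H(x))/\textstyle\max_j\gamma_j\bigr\}.\nonumber
\end{IEEEeqnarray}
Since $H$ does not increase and $\bar h$ is nonincreasing, all substeps are defined, and $T$ is continuous on $\R^n$. The map $T$ advances time by $\tau$, which never decreases along a solution. If the substeps $\gamma_jh$ respect the step bound at the initial state, then $\tau=h$ throughout. Iterating $T$ then means running the original method with a periodic sequence of step sizes, so its order and its energy balance are retained.

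\begin{theorem}
\label{th:main}
Let \eqref{PHS} be real analytic with radially unbounded $H$, let the method be regular, and let $N\ge2n+1$. Then for all $\gamma\in\Delta_N$ outside the null set $\Sigma_N$, the following hold for every damping and every $h>0$.
\begin{enumerate}
\item For every $x\in\R^n$ the solution $T^k(x)$ of \eqref{eq:T} is bounded, and $\operatorname{dist}(T^k(x),\Z)\to0$ as $k\to\infty$.
\item If in addition $H$ is positive definite and \eqref{PHS} is zero-state observable, then the origin is globally asymptotically stable for $T$, and $H(T^3(x))<H(x)$ for all $x\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\Sigma_N$ of Proposition~\ref{prop:obs} is defined by the open loop, so it depends neither on the damping nor on $h$.

Suppose that $H(T^3(\xi))=H(\xi)$. Then none of the $3N$ substeps changes the energy, so $\tau$ has the same value in the three composed steps. By R3 the substeps form a silent chain $(\xi,\gamma_1\tau,\dots,\gamma_{3N}\tau)$. It is not spurious, because $\gamma\notin\Sigma_N$. We have shown that
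\begin{equation}
\label{eq:key}
H(T^3(\xi))=H(\xi)\quad\Longrightarrow\quad T^3(\xi)\in\Z.
\end{equation}

The solution $T^k(x)$ stays in a compact sublevel set of $H$, and its energy decreases to a limit $E$. As in the discrete invariance principle \cite{lasalle86}, its limit set $\omega$ is nonempty and compact, attracts the solution, and satisfies $T(\omega)=\omega$ and $H=E$ on $\omega$. Every point of $\omega$ is thus of the form $T^3(\xi)$ with $\xi\in\omega$. By \eqref{eq:key}, $\omega\subset\Z$, which proves 1).

In case 2) we have $\Z=\{0\}$, so all solutions tend to the origin. The sets $\{H\le E\}$, $E>0$, are positively invariant and form a basis of neighbourhoods of the origin, which gives stability. Lastly, if $H(T^3(x))=H(x)$, then \eqref{eq:key} yields $H(x)=H(0)=0$, and so $x=0$.
\end{proof}

\begin{remark}
On bounded ranges, case 2) is robust under rounding of $\gamma$. Fix $E>0$ and a finite $h_*\le\bar h(E)$. Consider the triples $(x_0,\tau,\gamma)$ with $0<H(x_0)\le E$ and $0<\tau\le h_*$ that give a silent chain of length $3N$. The defining functions are analytic near the compact set $\{H\le E\}\times[0,h_*]\times\overline{\Delta_N}$, so these triples form a bounded semianalytic set. Its projection to $\gamma$ is subanalytic and lies in $\Sigma_N$, and hence has dimension less than $N-1$. Taking the closure of a subanalytic set does not raise its dimension \cite{bierstone88}. For initial energy at most $E$ and $h\le h_*$, the conclusions therefore hold on an open set of $\gamma$ of full measure, in which the rational points are dense.
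\end{remark}

The set $\Sigma_N$ depends on the system and on the method. If we give up periodicity, there is an explicit choice of steps with no exceptions. We denote the fractional part by $\operatorname{frac}$.

\begin{theorem}
\label{th:weyl}
Let \eqref{PHS} be real analytic and zero-state observable, with positive definite and radially unbounded $H$, and let the method be regular. Let $L\ge2n+1$ be an integer and $0<\varepsilon<1$. Then for every damping and every $h>0$, the origin is stable and attracts every solution of $x_{k+1}=\Phi_{h_k}(x_k)$, where
\[
h_k=\bigl(1-\varepsilon\operatorname{frac}(\sqrt2\,k^L)\bigr)\min\{h,\bar h(H(x_k))\}.
\]
\end{theorem}
\begin{proof}
Stability follows as before, and $H(x_k)$ decreases to a limit $E$. Put $\tau=\min\{h,\bar h(E)\}$, and choose $(\tau_1,\dots,\tau_L)$ in the cube $((1-\varepsilon)\tau,\tau)^L$ outside the null set in part 1) of Proposition~\ref{prop:obs}.

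For integers $a_0,\dots,a_{L-1}$, not all zero, the polynomial $\sum_ja_j(k+j)^L$ in $k$ is not constant. Indeed, otherwise $\sum_ja_jj^i=0$ for $0\le i<L$, and this Vandermonde system has only the zero solution. By Weyl's theorem, a polynomial with an irrational coefficient other than the constant term is equidistributed modulo one. Weyl's criterion then shows that the vectors $(\sqrt2(k+j)^L)_{j=0}^{L-1}$ are equidistributed modulo one \cite[Ch.~1]{kuipers74}.

There is consequently a subsequence of indices $k$ along which $h_{k+j-1}\to\tau_j$ for $j=1,\dots,L$ and, by compactness, $x_k\to\xi_0$. By continuity $x_{k+j}\to\xi_j:=\Phi_{\tau_j}(\xi_{j-1})$, and all the $\xi_j$ have energy $E$. By R3 the chain $(\xi_0,\tau_1,\dots,\tau_L)$ is silent. It is not spurious, so $\xi_L\in\Z=\{0\}$. Hence $E=0$ and $x_k\to0$.
\end{proof}

\subsection{Discrete Gradient Methods}
\label{sec:dg}
We treat discrete gradient methods together with their versions of higher order. A step from $x$ to $x'$ is determined by increments $K=(K_1,\dots,K_s)\in\R^{ns}$ through
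\begin{IEEEeqnarray}{rCl}
K_j&=&\tau\,(B_j\dg_j+G_ju_j),\qquad y_j=G_j^T\dg_j,\label{eq:stage}\\
x'&=&x+\textstyle\sum_jb_jK_j.\nonumber
\end{IEEEeqnarray}
The weights $b_j$ are positive with sum one. We require $B_j$, $G_j$ and $\dg_j$ to be analytic functions of $(x,K)\in\R^n\times\R^{ns}$ that reduce to $B(x)$, $G(x)$ and $\nabla H(x)$ at $K=0$. Moreover, $B_j$ is skew-symmetric and
\begin{equation}
\label{eq:chainrule}
H\Bigl(x+\sum_jb_jK_j\Bigr)-H(x)=\sum_jb_j\dg_j^TK_j.
\end{equation}
Inserting \eqref{eq:stage} gives the discrete energy balance of \cite{celledoni17},
\begin{equation}
\label{eq:balance}
H(x')-H(x)=\tau\sum_jb_jy_j^Tu_j.
\end{equation}
In closed loop we set $u_j=-\phi(y_j)$.

\begin{example}
\label{ex:avf}
The case $s=1$ consists of the discrete gradient methods of \cite{celledoni17} with analytic ingredients. The averaged vector field (AVF) method uses
\[
\dg_1=\int_0^1\nabla H(x+\alpha K_1)\,d\alpha,
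\]
and evaluates $B$ and $G$ at $(x+x')/2$. Methods of order $2s$ are described in the Appendix.
\end{example}

\begin{proposition}
\label{prop:dg}
Every method \eqref{eq:stage} is regular, if we select the solution with $|K|:=\max_j|K_j|\le1$.
\end{proposition}
\begin{proof}
Write the open-loop equations as $K=\tau F_0(x,K)$. Choose a continuous nondecreasing function $\Lambda_0(E)\ge1$ that bounds $|F_0|$, $\|\partial_xF_0\|$ and $\|\partial_KF_0\|$ on the compact set $C_E=\{H\le E\}\times\{|K|\le1\}$. Let
\[
\Omega=\{(x,\tau):\ |\tau|\,\Lambda_0(H(x))<1/2\}.
\]
For $(x,\tau)\in\Omega$, the map $\tau F_0(x,\cdot)$ is a contraction of the unit ball, and its fixed point $K(x,\tau)$ lies in the interior. By the implicit function theorem $K$ is analytic, and
\[
\|\partial_xK\|=\|(I-\tau\partial_KF_0)^{-1}\tau\partial_xF_0\|<1.
\]
Thus $\Psi=x+\sum_jb_jK_j$ has an invertible Jacobian in $x$, and it preserves $H$ by \eqref{eq:balance}. We take $Y=(y_1,\dots,y_s)$. At $\tau=0$ we have $K=0$, $\partial_\tau K_j=f(x)$ and $y_j=y(x)$. This proves R1 and R2.

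The closed-loop equations read $K=\tau F_\phi(x,K)$ with $F_\phi$ locally Lipschitz. Let $\Lambda_\phi\ge\Lambda_0$ be a continuous nondecreasing bound for $|F_\phi|$ and for its Lipschitz constant on $C_E$, and put $\bar h=1/(3\Lambda_\phi)$. For $0<\tau\le\bar h(H(x))$ there is again a unique solution in the unit ball. By uniqueness and compactness it depends continuously on $(x,\tau)$. By \eqref{eq:balance} the energy does not increase, and it is unchanged only if all $y_j$ vanish. In that case all $u_j$ vanish, so $K$ is the open-loop fixed point. This proves R3.
\end{proof}

The step bound serves only to make the stage equations well posed. It does not depend on how weakly the system is observable.

\subsection{Splitting Methods}
\label{sec:split}
Let $B=B^{[1]}+B^{[2]}$ with both terms analytic and skew-symmetric. Following \cite{celledoni17}, let $\Phi^{[1]}_t$ and $\Phi^{[2]}_t$ be the flows of
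\[
\dot x=B^{[1]}\nabla H\quad\text{and}\quad\dot x=B^{[2]}\nabla H-G\phi(y),
\]
and consider
\begin{equation}
\label{eq:split}
\Phi_\tau=\Phi^{[2]}_{a_r\tau}\circ\Phi^{[1]}_{b_r\tau}\circ\dots\circ\Phi^{[2]}_{a_1\tau}\circ\Phi^{[1]}_{b_1\tau},
\end{equation}
where $a_i,b_i\ge0$ and $\sum_ia_i=\sum_ib_i=1$.

\begin{proposition}
The method \eqref{eq:split} is regular, with $\Omega=\R^n\times\R$ and $\bar h\equiv\infty$ for every damping.
\end{proposition}
\begin{proof}
Let $\Psi$ be the composition \eqref{eq:split} with $\phi$ replaced by zero. The two vector fields are then analytic and preserve $H$, whose level sets are compact. Their flows are therefore complete, analytic in $(x,t)$, and invertible. Let $Y(x,\tau)$ be the value of $y$ at the point where the first factor $\Phi^{[2]}_{a_i\tau}$ with $a_i>0$ starts. Then R1 and R2 hold.

In closed loop, $\dot H=-y^T\phi(y)\le0$ along $\Phi^{[2]}$, so this flow exists for all $t\ge0$. If a step leaves the energy unchanged, then $y$ vanishes along every factor $\Phi^{[2]}_{a_i\tau}$ with $a_i>0$. The step then agrees with the open-loop step, and $Y=0$.
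\end{proof}

For splitting methods Theorem~\ref{th:main} thus holds with $\tau=h$ for all $h>0$. Neither subsystem has to be observable. For instance, when $B^{[2]}=0$ the hypothesis of \cite[Thm.~III.5]{celledoni17} means that $y(x)\ne0$ for every $x\ne0$, whereas we only need zero-state observability of \eqref{PHS}.

\subsection{Optimality of the Number of Substeps}
With fewer substeps the conclusion of Theorem~\ref{th:main} can fail for \emph{all} proportions.

\begin{proposition}
\label{prop:sharp}
Let $n\ge2$ and $h_0>0$. There are a zero-state observable analytic system \eqref{PHS} with $H=|x|^2/2$, a symmetric regular discrete gradient method, and a linear damping with step bound $\bar h\equiv h_0$, such that the following holds. For every $N\le2n$ and every $\gamma\in\Delta_N$ there is an $h\in(0,h_0]$ for which $T$ has a nonzero periodic orbit.
\end{proposition}
\begin{proof}
Write $x=(z,\theta)\in\mathbb C\times\R^{n-2}$, and let $B(z,\theta)=(\mathrm iz,0)$ define the constant matrix $B$. Choose a positive integer $l$ with $\pi/l\le2\arctan(h_0/2)$. Put $P(z)=\operatorname{Re}z^l$ and
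\[
g(x)=e^{-|x|^2}\bigl(P(z)^2-1\bigr)\prod_{j=1}^{n-2}\bigl(P(z)^2-1-\theta_j^2\bigr).
\]
We take $G(x)=g(x)^2x$, so that $y=g(x)^2|x|^2$. In open loop $z$ rotates and $\theta$ is constant. If $z\ne0$, then $P(z)^2$ takes infinitely many values along the solution, so $g$ does not vanish identically on it. If $z=0$, then $g\ne0$. The system is therefore zero-state observable.

With $\xi=(x+x')/2$, consider the method \eqref{eq:stage} with $s=1$ and
\[
B_1=B,\qquad\dg_1=\xi,\qquad G_1=g(x)g(x')\,\xi.
\]
Its open-loop step rotates $z$ by the angle $2\arctan(\tau/2)$ and fixes $\theta$. Together with Proposition~\ref{prop:dg}, this shows that the method is regular with $\Omega=\R^n\times\R$. For $\phi(y)=\varepsilon y$ the step equation is
\[
(I-\tfrac\tau2B)x'=(I+\tfrac\tau2B)x-\tau\varepsilon\,g(x)^2g(x')^2|\xi|^2\xi.
\]
The last term is globally Lipschitz owing to the Gaussian factors, and $\|(I-\frac\tau2B)^{-1}\|\le1$. For small $\varepsilon>0$ the equation thus has a unique solution for all $x$ and all $0<\tau\le h_0$, depending continuously on them. By \eqref{eq:balance}, R3 holds with $\bar h\equiv h_0$.

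Now fix $N\le2n$ and $\gamma\in\Delta_N$, and set
\[
\beta_k=\sum_{j=1}^k2\arctan(\gamma_jh/2),\qquad\beta_0=0.
\]
Since $\arctan$ is subadditive on $[0,\infty)$, there is an $h\in(0,h_0]$ with $\beta_N=\pi/l$. Let $2\nu$ be the largest even integer less than $N$, so that $\nu\le n-1$. Put $\psi=l\beta_{2\nu}/2\in[0,\pi/2)$ and
\[
z_k=(\cos\psi)^{-1/l}\,e^{\mathrm i(\beta_k-\psi/l)}.
\]
Then $P(z_k)=\cos(l\beta_k-\psi)/\cos\psi$. In particular
\[
P(z_0)=P(z_{2\nu})=1,\qquad P(z_N)=-1,
\]
and $P(z_{2j})\ge1$ for $0<j<\nu$. For these at most $n-2$ indices we set $\theta_j=(P(z_{2j})^2-1)^{1/2}$, and we set the other components of $\theta$ to zero.

The function $g$ now vanishes at $(z_k,\theta)$ for every even $k\le N$. Each of the first $N$ open-loop substeps starts or ends at such a point, so $G_1=0$ on it, and it is also a closed-loop substep. Since $g$ is invariant under rotation of $z$ by $\pi/l$, the same is true of all later substeps. Hence $T^{2l}(z_0,\theta)=(z_0,\theta)$.
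\end{proof}

\section{Examples}
\label{sec:examples}
The first example is an application in which linearization gives no information. The other two show that unequal steps and analyticity are both needed, already for the AVF method.

\subsection{Chain of Masses with Quartic Springs}
Consider $d$ unit masses with the canonical matrix $B$ and
\[
H=\frac12\sum_{i=1}^dp_i^2+\frac14\sum_{i=1}^d(q_i-q_{i+1})^4,\qquad q_{d+1}:=0.
\]
The input is a force on the first mass, so $y=p_1$. If $p_1\equiv0$ in open loop, then $\dot p_1=0$ gives $q_2\equiv q_1$, and so $p_2\equiv0$. Continuing along the chain, all momenta vanish and all positions equal $q_{d+1}=0$. The system is thus zero-state observable, although its linearization $\dot q=p$, $\dot p=0$ is not detectable. By Theorem~\ref{th:main}, each method of Sections~\ref{sec:dg} and~\ref{sec:split}, composed as in \eqref{eq:T} with $4d+1$ substeps in almost any proportions, is globally stabilized by every damping.

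\subsection{Failure for Every Constant Step Size}
Let $x=(z,w)\in\R^2\times\R$, let $J$ be the canonical $2\times2$ matrix, and take $B=\operatorname{diag}(J,0)$ and
\begin{IEEEeqnarray*}{rCl}
H&=&\tfrac12|z|^2+\tfrac14|z|^4+\tfrac12w^2,\\
G&=&|x|^4x+\bigl(wz,\ -|z|^2(1+|z|^2)\bigr).
\end{IEEEeqnarray*}
The second term of $G$ is orthogonal to $\nabla H$, so
\[
y=|x|^4(|z|^2+|z|^4+w^2)>0\quad\text{for }x\ne0.
\]

Fix any $h>0$. We look for an open-loop AVF step from $(\zeta-\lambda J\zeta,w)$ to $(\zeta+\lambda J\zeta,w)$. With $\mu=|\zeta|^2$, integration along this segment gives
\[
\dg_1=(A\zeta,w),\qquad A=1+\mu+\lambda^2\mu/3.
\]
The step equation reduces to $2\lambda=hA$. For small $\mu>0$ it has a solution $\lambda(\mu)$, which tends to $h/2$ as $\mu\to0$. The discrete output is
\[
y_1=(\mu+w^2)^2(A\mu+w^2)+\lambda^2\mu^2w/3.
\]
This is positive at $w=0$. At $w=-\sqrt\mu$ it equals $4(A+1)\mu^3-\lambda^2\mu^{5/2}/3$, which is negative for small $\mu$. Hence $y_1=0$ for some $w\in(-\sqrt\mu,0)$, and the step then solves the closed-loop equations for every damping.

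This step is a rotation of $z$, and the equations are invariant under such rotations, so it can be repeated indefinitely. For every constant step size, the AVF method therefore has solutions of constant positive energy in every neighbourhood of the origin. By Theorem~\ref{th:main}, the composition \eqref{eq:T} with seven substeps in almost any proportions is globally asymptotically stable.

\subsection{Failure for a Smooth System}
\label{sec:smooth}
Identify $\R^2$ with $\mathbb C$. Let $\chi\ge0$ be a $C^\infty$ function that is positive exactly on the open cusp
\[
S=\{re^{\mathrm i\beta}:\ r>0,\ |\beta|<r^4\},
\]
and consider
\[
\dot z=\mathrm i|z|^2z+\chi(z)zu,\quad y=\chi(z)|z|^2,\quad H=|z|^2/2.
\]
Every nonzero open-loop solution crosses $S$, so the system is zero-state observable.

Fix any $N$, $\gamma\in\Delta_N$ and $h>0$. On the circle of radius $r$, an open-loop AVF step of size $\tau$ is the rotation by the unique angle $\alpha\in(0,\pi)$ with
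\[
2\tan(\alpha/2)=\tau r^2\cos^2(\alpha/2).
\]
The total angle of the substeps $\gamma_1h,\dots,\gamma_Nh$ is continuous in $r$ and asymptotic to $hr^2$ as $r\to0$. For each large integer $l$ it therefore equals $2\pi/l$ at a radius $r_l$ with $r_l^2\sim2\pi/(hl)$.

A solution on this circle is periodic and has $lN$ midpoints, all of modulus at most $r_l$. If the initial angle is chosen uniformly at random, the probability that some midpoint lies in $S$ is at most $lNr_l^4/\pi$, which tends to zero. For large $l$ some solution thus has all its midpoints outside $S$, and no damping affects it. Undamped solutions accumulate at the origin for all $N$, $\gamma$ and $h$.

\section{Conclusion}
\label{sec:conclusion}
For lossless analytic port-Hamiltonian systems with radially unbounded energy, a regular method composed from at least $2n+1$ generic substeps approaches the same zero-output set as the continuous closed loop. For positive definite energy, global stabilization then requires only the observability condition of the continuous theory. The bound $2n+1$ is optimal for the class of regular methods when $n\ge2$, although a particular method may need fewer substeps. We have no general test for whether given proportions are exceptional. In the observable case the aperiodic steps of Theorem~\ref{th:weyl} avoid this question. As in \cite{celledoni17}, the integrals, subflows and implicit equations in the methods are taken to be evaluated exactly.

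\appendix[Methods of Higher Order]
We check that the collocation methods of \cite{cohen11}, in the form with ports given in \cite{celledoni17}, are of type \eqref{eq:stage}. Let $c_1,\dots,c_s$ be the Gauss nodes in $[0,1]$, with weights $b_j>0$ and Lagrange polynomials $\ell_j$. Set
\begin{IEEEeqnarray*}{rCl}
X(\alpha)&=&x+\sum_jK_j\int_0^\alpha\ell_j(\beta)\,d\beta,\\
\dg_j&=&\frac1{b_j}\int_0^1\ell_j(\alpha)\nabla H(X(\alpha))\,d\alpha,
\end{IEEEeqnarray*}
and $B_j=B(X(c_j))$, $G_j=G(X(c_j))$. These functions are analytic in $(x,K)$ and have the required values at $K=0$. Integrating the derivative of $H(X(\alpha))$ gives \eqref{eq:chainrule}. The method is therefore regular by Proposition~\ref{prop:dg}.

In open loop its order is $2s$ \cite{cohen11}. For completeness we include the usual defect argument, which gives the same order in closed loop.

\begin{proposition}
If the damping is $C^\infty$, the local error of the closed-loop method is $O(\tau^{2s+1})$, uniformly for $x$ in compact sets.
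\end{proposition}
\begin{proof}
On $[0,\tau]$ let $\sigma(t)=X(t/\tau)$ and $w=\nabla H(\sigma)$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $s$, and let $\mathcal I$ be interpolation at the points $c_j\tau$. Since $\int_0^1\ell_i\ell_j=b_j\delta_{ij}$, the polynomial $v=\Pi w$ satisfies $v(c_j\tau)=\dg_j$. With
\[
F(x,v)=B(x)v-G(x)\phi(G(x)^Tv),
\]
the method reads $\dot\sigma=\mathcal IF(\sigma,v)$.

For $Q=\Pi$ and $Q=\mathcal I$ we have $\|(Qg)^{(r)}\|_\infty\le C\|g^{(r)}\|_\infty$, with $C$ independent of $\tau$. This is trivial for $r\ge s$. For $r<s$ it follows by rescaling to $[0,1]$ and subtracting the Taylor polynomial of degree $r-1$. Now $\sigma$ is bounded because $|K|\le1$. By induction, each derivative of $\sigma$, $w$ and $v$ is bounded independently of $\tau$, and so $v-w=O(\tau^s)$. The defect of $\sigma$ is
\begin{IEEEeqnarray*}{rCl}
\delta&:=&\dot\sigma-F(\sigma,w)\\
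&=&[\dot\sigma-F(\sigma,v)]+\partial_vF(\sigma,w)(v-w)+O(\tau^{2s}).
\end{IEEEeqnarray*}

By nonlinear variation of constants \cite[Sec.~I.14]{hairer93}, the local error equals $\int_0^\tau R(t)\delta(t)\,dt$. Here $R(t)$ is the Jacobian at $\sigma(t)$ of the closed-loop flow over time $\tau-t$, and its derivatives in $t$ are bounded. The first term of $\delta$ vanishes at the Gauss nodes, so it contributes $O(\tau^{2s+1})$. In the second term, $v-w$ is orthogonal to polynomials of degree less than $s$. We may therefore subtract from $R\,\partial_vF$ its Taylor polynomial of degree $s-1$, and this term contributes $O(\tau^{2s+1})$ too. The same holds for the remainder.
\end{proof}

\end{document}
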